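# Wasserstein-Fisher-Rao Gradient Descent Can Miss the Population NPMLE Despite Full Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-Fisher-Rao (WFR) gradient descent fits a Gaussian location mixture by alternately reweighting and moving particles. On a fixed finite sample, with a small step size and a fully supported initialization, it is known to converge to the nonparametric maximum likelihood estimator (NPMLE). We show that this guarantee fails in the infinite-sample limit and is not uniform in the sample size. Our example is a single data distribution on the plane. It is discrete, so the model is misspecified, and it has unbounded support and finite moments of all orders. Start the algorithm from this distribution convolved with a standard Gaussian, and use any step size at most $10^{-10}$. The iterates then converge weakly to a measure that does not maximize the population likelihood. On $N$ independent draws, with $N$ large and the analogous initialization, the likelihood gap stays above a constant for a time polynomial in $N$, with probability at least $0.99$. Without the transport step, the gap at time $t$ is $O(\log t/t)$, with a constant that depends on the data only through their variance.

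## 1 Introduction

Maximum likelihood over all mixing distributions, introduced by Kiefer and Wolfowitz (1956), turns the fitting of a Gaussian location mixture into a convex problem over probability measures. Yan, Wang and Rigollet (2024) proposed to solve it by gradient descent in the Wasserstein-Fisher-Rao geometry. A Fisher-Rao step changes the weights of the particles, and a Wasserstein step changes their locations.

For a fixed finite sample and a small step size, the qualitative theory is complete. Theorem 2 of Yan et al. (2024), in the spirit of Chizat and Bach (2018), says that if the initialization has full support and the iterates converge weakly, then the limit is an NPMLE. Wang et al. (2026) proved that the iterates always converge. They also showed that the limit can be suboptimal if the particles start at the observations, or if reweighting is omitted, and they noted a nonuniformity of the iteration count related to the initialization. Their suboptimal limits, like the bad local optima of Jin et al. (2016), arise when either full support or reweighting is absent.

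A statistician needs the guarantee to remain meaningful as the sample grows. For Fisher-Rao descent alone it does, because entropy arguments give rates that do not involve the sample size (Chizat, 2022b; Gupta and Mukherjee, 2026). Each transport step also increases the likelihood, so one might expect WFR descent to do at least as well. The quantitative global theory of Chizat (2022a) does not decide the matter, since it takes the transport step small relative to the reweighting step.

In this work we show that the expectation is false. We construct one discrete distribution $\nu$ on $\mathbb R^2$, with unbounded support and all moments finite. For small step sizes, and initialization at the data distribution smoothed by a standard Gaussian, we prove the following.

- On the population likelihood, WFR descent converges weakly to a suboptimal measure (Theorem 1). Even the conditional theorem of Yan et al. is therefore false for infinite samples.
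- On $N$ draws from $\nu$, with probability at least $0.99$ for large $N$, it needs time $N^{\Omega(1)}$ to reach a certain constant accuracy (Theorem 2).
- Fisher-Rao descent reaches that accuracy from the same initialization in a time controlled by the variance of the data alone (Theorem 3).

The proof of Yan et al. finds a compact region that the transport step cannot empty and in which the weights grow geometrically. In our example the region of growth is an unbounded ridge. Transport carries mass along it to places where the reweighting step later destroys that mass.

Successive delays of geometrically growing length appear in the saddle-point construction of Du et al. (2017). Delays caused by the regrowth of a nearly extinct population go back to May and Leonard (1975). We use both ideas. Theorem 3 is a variant of known results and is included for comparison.

## 2 The NPMLE for a general data distribution

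Let $K(x,z)=\exp(-\|x-z\|^2/2)$, and let $\mu$ be a distribution on $\mathbb R^2$ with finite second moment. For $\rho\in\mathcal P(\mathbb R^2)$ define
$$
f_\rho(z)=\int K(x,z)\,\rho(\mathrm dx),\qquad
\ell_\mu(\rho)=-\int\log f_\rho\,\mathrm d\mu,\qquad
\mathsf{gap}_\mu(\rho)=\ell_\mu(\rho)-\inf\ell_\mu .
$$
When $\mu$ is an empirical measure, $\ell_\mu$ is the usual negative log-likelihood up to a constant. We call any minimizer an NPMLE. The first variation of $\ell_\mu$ is $-D_\rho$, where
$$
D_\rho(x)=\int\frac{K(x,z)}{f_\rho(z)}\,\mu(\mathrm dz),\qquad \int D_\rho\,\mathrm d\rho=1 .
$$
The following facts are classical (see Lindsay, 1983, for finite samples). A proof is given in Appendix D.

**Lemma 1.** *An NPMLE $\widehat\rho$ exists. It satisfies $D_{\widehat\rho}\le1$ everywhere, $D_{\widehat\rho}=1$ $\widehat\rho$-almost everywhere, and $\int\|x\|^2\mathrm d\widehat\rho\le\int\|z\|^2\mathrm d\mu$.*

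**Notation.** We write $B(z,r)$ for the closed Euclidean ball, $T_\#\rho$ for a pushforward, and $\mu_z=\mu(\{z\})$. A point $(y,0)$ of the horizontal axis is identified with $y$.

## 3 Wasserstein-Fisher-Rao gradient descent

### 3.1 The algorithm

With step size $\eta>0$, the iteration of Yan et al., in the order of their arXiv version, is
$$
\widetilde\rho_n=(1-\eta+\eta D_{\rho_n})\,\rho_n,\qquad
\rho_{n+1}=(\mathrm{id}+\eta\nabla D_{\widetilde\rho_n})_\#\widetilde\rho_n. \tag{3.1}
$$
We call $t=n\eta$ the time. We initialize at
$$
\rho_0=\mu*\mathcal N(0,\sigma^2I_2),\qquad 0\le\sigma\le1. \tag{3.2}
$$
For $\sigma=0$ this is the infinite-particle limit of their resampling rule. For $\sigma>0$ it has a smooth positive density, so it meets their full-support hypothesis.

### 3.2 Lower bounds

Let $\nu$ be the distribution constructed in Section 4. It is discrete, has unbounded support, and has finite moments of all orders. The next two theorems hold with one absolute constant $c>0$.

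**Theorem 1 (Convergence to a suboptimal limit).** *Let $\mu=\nu$, $0\le\sigma\le1$ and $0<\eta\le10^{-10}$. The iterates (3.1)–(3.2) are well defined and converge weakly to some $\rho_\infty\in\mathcal P(\mathbb R^2)$. Moreover,*
$$
\mathsf{gap}_\nu(\rho_n)\ge c\qquad\text{for all }n\in\{0,1,\dots,\infty\}.
$$

**Theorem 2 (Finite samples).** *Let $\mu=\nu_N$ be the empirical measure of $N$ independent draws from $\nu$. For every sufficiently large $N$, with probability at least $0.99$, the following holds simultaneously for all $0\le\sigma\le1$ and $0<\eta\le10^{-10}$. The iterates (3.1)–(3.2) satisfy*
$$
\mathsf{gap}_{\nu_N}(\rho_n)\ge c\qquad\text{whenever }\ n\eta\le N^{10^{-6}}.
$$

The proofs are in Appendices A–C. In Theorem 2 the step size may depend on the sample. The theorem thus applies in the regime where eventual convergence to the NPMLE is known.

### 3.3 Comparison with the Fisher-Rao geometry

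Fisher-Rao descent is the iteration $\rho_{n+1}=(1-\eta+\eta D_{\rho_n})\rho_n$. For $\eta=1$ it is the EM algorithm with fixed locations.

**Theorem 3.** *Let $\mu$ be any distribution on $\mathbb R^2$ with $V=\mathbb E_\mu\|X-\mathbb EX\|^2<\infty$. Let $0<\sigma\le1$ and $0<\eta\le1$. Fisher-Rao descent started from (3.2) satisfies, for $t=n\eta\ge1$,*
$$
\mathsf{gap}_\mu(\rho_n)\le\frac{\log t+V/\sigma^2+\sigma^2}{t}.
$$

The proof, in Appendix D, combines the entropy argument of Cover (1984) and Csiszár and Tusnády (1984) with a smoothed comparator, as in Chizat (2022b) and Gupta and Mukherjee (2026). The variance of $\nu_N$ converges almost surely to that of $\nu$. Deleting the transport step therefore removes both failures when $\sigma>0$ is fixed.

## 4 The data distribution

### 4.1 Construction

Let $\varepsilon=e^{-200}$, and let $k_0$ be a sufficiently large absolute constant. For $k\ge k_0$ put
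$$
L_k=100\sqrt k,\qquad \delta_k=e^{-L_k^2/100}=e^{-100k},\qquad \tau_k=L_k^2/\delta_k,\qquad T_k=10^{14}\tau_k .
$$
Then $T_k<\tau_{k+1}\le2e^{100}\tau_k$. Set $p_{k_0}=100L_{k_0}$ and $p_{k+1}=p_k+50(L_k+L_{k+1})$. The intervals $I_k=[p_k-50L_k,\,p_k+50L_k)$ tile a half-line $\Gamma=[y_0,\infty)$ of the horizontal axis, which we call the *channel*.

Let $w_k=2^{-k}/Z$, where $Z$ is a normalizing constant. Each atom $z$ of $\nu$ belongs to a *cell* $k$ and has weight
$$
\nu_z=\alpha_zF_z .
$$
Here $F_z$ is a baseline fitted value, and $\alpha_z$ is the coefficient of $K(\cdot,z)$ in $D_\rho$ when $f_\rho(z)=F_z$.

**Sites.** Cell $k$ has six isolated atoms, called *sites*, on the vertical line $x_1=p_k$.

| Site | Name | Height $x_2$ | $\alpha_z$ |
|---|---|---|---|
| $g_k$ | upper anchor | $100L_k$ | $1$ |
| $u_k$ | upper timer | $99L_k$ | $1-10^{-5}\delta_k$ |
| $b_k$ | blocker | $90L_k$ | $1+10^{-5}$ |
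| $v_k$ | screen | $60L_k$ | $2$ |
| $u_k'$ | lower timer | $-79L_k$ | $1-\delta_k$ |
| $g_k'$ | lower anchor | $-80L_k$ | $1$ |

Each site $z$ is attached to the anchor $\bar g$ of its cell on the same side of the axis, and $F_z=w_kK(\bar g,z)$.

**Channel points.** Divide $I_k$ into equal intervals $J$ of length between $\delta_k/2$ and $\delta_k$. At the left endpoint $y$ of each $J$, put an atom with
$$
\alpha_y=\frac1{\sqrt{2\pi}}\int_Jh(s)\,\mathrm ds,\qquad h(s)=1+\varepsilon\Big(2-\frac1s\Big),\qquad F_y=\sum_{j\ge k_0}w_jK(g_j',y).
$$

Choose $Z$ so that $\nu$ has mass one. Then $Z<1$, so $w_k\ge2^{-k}\ge2\delta_k$. Cell $k$ has mass at most $3w_k$ and lies within distance $O(k^{3/2})$ of the origin. Hence all moments of $\nu$ are finite.

### 4.2 How the example works

When only the anchors carry mass, $D_\rho$ exceeds $1$ along the channel and increases to the right. Mass placed in the channel would improve the likelihood, but it grows at rate at most about $2\varepsilon$ and drifts right.

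A timer or screen that carries mass raises $f_\rho$ on its part of the channel. This makes $D_\rho$ nearly zero there, and we say informally that the part is *closed*. Mass in a closed part dies at rate nearly one. The sites of cell $k$ produce the following schedule.

| Time | What the sites do | State of $I_k$ |
|---|---|---|
| $[0,\tau_k]$ | The timers decay slowly. The upper timer starves the screen and the blocker. | closed |
| $[10^3\tau_k,10^5\tau_k]$ | The lower timer has expired. | open |
| $[10^8\tau_k,10^9\tau_k]$ | The upper timer has expired and the screen has regrown. | closed |
| $[T_k,\infty)$ | The blocker has regrown and starves the screen. | open |

In the second period, transport sweeps the mass already in the channel past $p_k$. In the third, this mass dies. The cycle then repeats in the next cell, so the beginning of the channel never gains the mass it needs.

## 5 Discussion

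Full support and reweighting guarantee optimality for each finite sample at a small enough step size. They do not guarantee it for a population, and they give no iteration bound in terms of the accuracy and the moments of the data.

Our example has limitations. The distribution $\nu$ is not a Gaussian mixture, and its unbounded support is essential to the construction. We do not know whether a well-specified example exists, or an example on the line. The constant $c$ is extremely small, and we have not optimized the exponent or the range of step sizes. The results do not contradict the good performance of WFR descent in the experiments of Yan et al.

## Appendix A. Preliminaries

In Appendices A–C, constants in $O(\cdot)$ are absolute. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $k\ge k_0$ and in all other parameters. When working in one cell we drop the index $k$. We ignore the rounding of times to multiples of $\eta$, for which every estimate has room.

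**Lemma 2 (Descent).** *Write $D=D_\rho$. For $0<\eta\le1$, reweighting $\rho$ decreases $\ell_\mu$ by at least $\eta\int D\log D\,\mathrm d\rho\ge0$. If $\eta D\le1$ everywhere, transporting $\rho$ decreases $\ell_\mu$ by at least $\frac\eta2\int\|\nabla D\|^2\mathrm d\rho$.*

*Proof.* As in the usual analysis of EM, apply Jensen's inequality under the posterior $K(x,z)\rho(\mathrm dx)/f_\rho(z)$ and integrate over $\mu$. For reweighting, the decrease is at least $\int D\log(1-\eta+\eta D)\,\mathrm d\rho\ge\eta\int D\log D\,\mathrm d\rho$. For transport, use
$$
K(x+\Delta,z)=K(x,z)\,e^{\langle\Delta,z-x\rangle-\|\Delta\|^2/2},\qquad\Delta=\eta\nabla D(x).
$$
The decrease is at least $\int(\eta-\eta^2D/2)\|\nabla D\|^2\mathrm d\rho$. ∎

The next definition lets us treat the population and the sample together. Let $\mu$ be a probability measure carried by the atoms of $\nu$. Call an atom $z$ of cell $k$ *accurate* if $|\mu_z/\nu_z-1|\le\delta_k^2$.

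**Definition 1.** Let $k_0<k_*\le\infty$. The measure $\mu$ is *$k_*$-admissible* if the following hold in every cell $k$.

1. If $k\le k_*$, all atoms are accurate.
2. Each anchor has $\mu_z=0$ or $\mu_z\ge\delta_k$.
3. If a timer has $\mu_z>0$, then $\mu_z\le1000\nu_z$ and both anchors are accurate.
4. If a blocker, screen or channel point has $\mu_z>0$, then $\mu_z\le\delta_k^{-2}\nu_z$ and both anchors and both timers are accurate.

The measure $\nu$ is $\infty$-admissible. We set $\tau_\infty=\infty$.

**Lemma 3.** *For large $N$, with probability at least $0.99$, the measure $\nu_N$ is $k_*$-admissible with $k_*=\lfloor10^{-8}\log N\rfloor$.*

*Proof.* At most $N^{1/2}$ atoms satisfy $\nu_z\delta_k^4\ge N^{-1/2}$. By Chernoff's bound, all of them are accurate with probability tending to one. They include:

- all atoms of cells $k\le k_*$, since $\nu_z\delta^4\ge e^{-4500L^2}$;
- the anchors of cells with $L^2\le4\log N$;
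- the timers of cells with $L^2\le(\log N)/20$.

The timers of cells $k,k+1,\dots$ have total weight at most $2e^{-L_k^2/2}$. The blockers, screens and channel points of those cells have total weight at most $e^{-49L_k^2}$. With probability tending to one, no timer with $L^2>4\log N$ is sampled, and no atom of the latter kinds with $L^2>(\log N)/20$ is sampled. This gives all the accuracy requirements.

Condition 2 is automatic if $\delta_k\le1/N$. Otherwise $w_k\ge N^{-1/100}$, and Chernoff's bound applies. By Markov's inequality, the weight bound in condition 4 fails in some cell $k>k_*$ with probability $O(\sum_{k>k_*}L_k\delta_k)\to0$.

Finally, a timer with expected count $\lambda$ violates $\mu_z\le1000\nu_z$ with probability at most $\min\{\lambda,\,1/(999^2\lambda)\}$. In each of the two families of timers, $\lambda$ at least halves from one cell to the next. Splitting the sum at $\lambda=10^{-3}$ bounds the total probability by $0.009$. ∎

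**Proposition 1.** *Let $\mu$ be $k_*$-admissible, $0\le\sigma\le1$ and $0<\eta\le10^{-10}$. Then the iterates (3.1)–(3.2) satisfy $\mathsf{gap}_\mu(\rho_n)\ge c$ whenever $n\eta\le\tau_{k_*}$.*

## Appendix B. Analysis of the dynamics (Proof of Proposition 1)

### B.1 The induction

Follow a particle from each initial position, with $W_0=1$ and
$$
W_{n+1}=\big(1-\eta+\eta D_{\rho_n}(x_n)\big)W_n,\qquad x_{n+1}=x_n+\eta\nabla D_{\widetilde\rho_n}(x_n).
$$
The mass of a set of particles is the integral of their weights against $\rho_0$. Always $W_n\ge e^{-1.01n\eta}$.

We call $\rho_0,\widetilde\rho_0,\rho_1,\dots$ the *states*, and give both $\rho_n$ and $\widetilde\rho_n$ the time $t=n\eta\le\tau_{k_*}$. In a state write $a_z=\mu_z/f(z)$, so that $D=\sum_za_zK(\cdot,z)$. Within an update, a tilde refers to $\widetilde\rho_n$.

A particle is *captured* by a site, or by the channel, when it first comes within distance $7$ of it. Until then it is *free*. We prove that every state has the following properties.

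- **(P1)** Every site has $a_z\le10^8$, and every channel point has $a_y\le2\alpha_y$.
- **(P2)** If $t\ge T_k$, the screen of cell $k$ has $a_v\ge e^{-301L_k^2}$, and its other sites have $a_z\ge1/3$. If $t\ge T_{k+1}$, its channel points have $a_y\ge\alpha_y/2$.
- **(P3)** Every particle captured by the channel has weight at most $e^{-\varepsilon t}$.

Fix a state, and assume that all earlier states, if any, have these properties. Lemmas 4–9 concern this state and all earlier ones. Positions and weights in a state depend only on coefficients in earlier states, so the argument is not circular.

We first record consequences of (P1). We have $D,\|\nabla D\|\le2\cdot10^8$. Thus steps have length at most $0.02$, weights grow by a factor at most $1.02$ per step, and $\widetilde a_z\ge a_z/2$. Also $D\le1/2$ at every free particle, so
$$
W_n\le e^{-t/2}\quad\text{up to and including the time of capture.}\tag{B.1}
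$$

Near a site or the channel, write $D=D^{\rm own}+E$, where $D^{\rm own}$ is the contribution of that site or of all channel points. By the Gaussian decay of $K$,
$$
E+\|\nabla E\|+\|\nabla^2E\|\le\delta_k^5=e^{-L_k^2/20}\tag{B.2}
$$
within distance $L_k/2$ of a site of cell $k$, and within distance $8$ of $I_k$. On $B(v_k,8)$ the bound improves to $e^{-449L_k^2}$.

Let $r_n$ be the distance from $x_n$ to the site or to $\Gamma$. The step along $\nabla D^{\rm own}$ replaces $x_n$ by a convex combination of $x_n$ and a point of that convex set. Hence
$$
r_{n+1}\le\big(1-\eta\widetilde D^{\rm own}(x_n)\big)r_n+\eta\|\nabla\widetilde E(x_n)\|.\tag{B.3}
$$

### B.2 Confinement

For a particle captured by a site of cell $k$, put
$$
\theta_n=\delta^5\min\{n\eta,2T\}\le\delta^3,\qquad e_n=(r_n-\theta_n)_+ .
$$
It belongs to the *core* of the site if $e_n\le\delta^2/2$. Core particles lie within distance $\delta^2$ of the site.

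**Lemma 4.** *A captured particle stays within distance $8$ of the site or channel that captured it. A particle never leaves a core. A particle captured by a site of cell $k$ has weight at most $\delta_k^{-5}e^{-t/2}$ up to and including the time when it joins the core.*

*Proof.* For a site $z$ we claim that
$$
e_{n+1}\le\big(1-\eta\widetilde a_zK(x_n,z)\big)e_n.\tag{B.4}
$$
If $(n+1)\eta\le2T$, the increase of $\theta_n$ absorbs the last term of (B.3). Otherwise $t\ge T$. Then (P2), $K\ge e^{-32}$ and $\theta_n\ge\delta^5T$ give $\widetilde a_zK\theta_n\ge\|\nabla\widetilde E\|$, where we use the improved bound at a screen. This proves (B.4), and with it the first two claims for sites.

Since $2\widetilde a_z\ge a_z$,
$$
W_{n+1}e_{n+1}^2\le\exp\big(-\eta+\eta\delta^5+\eta(a_z-2\widetilde a_z)K\big)W_ne_n^2\le e^{-\eta/2}W_ne_n^2 .
$$
By (B.1), $W_ne_n^2\le49e^{-t/2}$. This gives the weight bound, with room for one further step.

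Now consider a particle captured by the channel, whose nearest point of $\Gamma$ lies in $I_k$. If $t\ge T_{k+1}$, (P2) bounds $\widetilde D^{\rm own}$ below by an absolute constant, so $\max\{r_n,7\}$ does not increase. Otherwise it increases by at most $\eta\delta_k^5$. The total increase is at most $\sum_k\delta_k^5(T_{k+1}+1)=o(1)$. ∎

Let $m_z$ be the core mass of a site, and let $q_z=m_z/F_z$. A reweighting step gives
$$
\big(1-\eta+\eta(1-\delta^4)a_z\big)m_z\le\widetilde m_z\le\big(1-\eta+\eta a_z+\eta\delta^5\big)m_z.\tag{B.5}
$$
A transport step adds the mass $i_{n+1}$ of particles that join the core. Let $i_0$ be the initial core mass. Each particle joins at most once, so Lemma 4 gives
$$
\sum_ni_ne^{n\eta/2}\le\delta^{-5}.\tag{B.6}
$$
Since $a_z\int K(\cdot,z)\,\mathrm d\rho=\mu_z$, we also have $\widetilde m_z\le(1-\eta+\eta\delta^5)m_z+\eta\mu_z$. Therefore
$$
m_z\le\frac{\mu_z}{1-\delta^5}+\delta^{-5}e^{-t/2}.\tag{B.7}
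$$

Call the particles that start in $B(z,1)$ the *marked* particles of the site $z$. They stay in $B(z,1+\delta^3)$, where $K(\cdot,z)\ge1/2$. By (3.2), each closed half of $B(z,1)$ has initial mass at least $\mu_z/6$. By (B.4), all marked particles are in the core once $a_z\ge1/3$ has held for a time $L^2$.

### B.3 The anchors

**Lemma 5.** *Let $\bar g$ be an anchor with $\mu_{\bar g}>0$.*

*(a) For $t\le T$, every site $z$ attached to $\bar g$, including $\bar g$ itself, has $f(z)\ge10^{-4}\mu_{\bar g}K(\bar g,z)$.*

*(b) If $\bar g$ is accurate and $t\ge2L^2$, then $m_{\bar g}=(1+O(\delta^2))w$ and $a_{\bar g}=1+O(\delta^2)$.*

*Proof.* (a) Write $a_n$ for the coefficient of $\bar g$ in $\rho_n$, and let $\Pi_n=\prod_{j<n}(1-\eta+\eta a_j)$.

Particles starting in $B(\bar g,L/2-1)$ have initial mass at most $\mu_{\bar g}+e^{-L^2/8}\le2\mu_{\bar g}$. Up to time $T$, by (B.2) and (B.3), they stay in $B(\bar g,L/2)$ and have $W_n\le2\Pi_n$. No other particle reaches $B(\bar g,L/3)$ by time $T$, because the speed is at most $2\delta^5$ at distances between $L/3$ and $L/2$. Hence
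$$
f_{\rho_n}(\bar g)\le4\Pi_n\mu_{\bar g}+\delta^5,\qquad a_n\ge\frac1{4\Pi_n+\delta^4}.
$$
Since $\Pi_{n+1}=(1-\eta)\Pi_n+\eta a_n\Pi_n$, induction gives $\Pi_n\ge1/5$.

For a marked particle, (B.3) gives $\eta a_nr_n\le4(r_n-r_{n+1}+\eta\delta^5)$. Thus $\sum_n\eta a_nr_n^2\le5$ up to time $T$. As $1-K\le r_n^2/2$, each step multiplies $W_n/\Pi_n$ by at least $\exp(-\eta a_nr_n^2)$. So marked particles have weight at least $e^{-5}/5$.

The other attached sites all lie in one unit direction $\mathbf e$ from $\bar g$. A marked particle with $\langle x_0-\bar g,\mathbf e\rangle\ge0$ keeps $\langle x_n-\bar g,\mathbf e\rangle\ge-\delta^3$, since each step is a radial contraction plus an error at most $\eta\delta^5$. It therefore has $K(x_n,z)\ge K(\bar g,z)/2$. These particles have initial mass at least $\mu_{\bar g}/6$, and $e^{-5}/60>10^{-4}$.

(b) By (B.1) and Lemma 4, particles outside the core contribute $O(\delta^{-5}e^{-t/2}+\delta^5)$ to $f(\bar g)$. With (P1), this gives
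$$
\widetilde m_{\bar g}\ge(1-\eta)m_{\bar g}+\eta\mu_{\bar g}-\eta\,O(\delta^{-5}e^{-t/2}+\delta^5).
$$
Iterating and using (B.7), we get $m_{\bar g}=\mu_{\bar g}+O(\delta^{-5}e^{-t/2}+\delta^5)$. For $t\ge2L^2$ the error is $O(\delta^5)$, while $w\ge\delta$. ∎

### B.4 The schedule of a cell

**Lemma 6.** *Suppose that a timer $z$ and its anchor are accurate, and put $\beta=1-\alpha_z$.*

*(a) For $t\le L^2/\beta$, the ball $B(z,2)$ has mass at least $e^{-8L^2}F_z$.*

*(b) For $t\ge2L^2$, we have $1/3\le a_z\le1$ and $q_z\le2e^{-\beta t/2}$.*

*Proof.* Let $t\ge2L^2$. Particles outside the cores of $z$ and its anchor contribute $O(\delta^{95})$ to $f(z)$, whereas $F_z\ge\delta^{51}$. By Lemma 5(b),
$$
a_z=\big(1+O(L\delta^2)\big)\frac{1-\beta}{1+q_z},\qquad L\delta^2=o(\beta).
$$
By (B.7), $q_z\le1+o(1)$. Hence $a_z\ge1/3$, and the upper factor in (B.5) is at most $1-\eta\beta/2$. With (B.6), this proves (b).

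Up to time $3L^2$ the marked particles have mass at least $e^{-4L^2}F_z$, and by then they are in the core. Afterwards each reweighting step replaces $q_z$ by at least $q_z(1-\eta(2\beta+q_z))$. This expression is increasing on $[0,2]$, and it is at least $q_z(1-3\eta\beta)$ when $q_z\le\beta$. As $e^{-4L^2}\le\beta$, comparison gives $q_z\ge e^{-4L^2-4\beta t}$. This proves (a). ∎

Lemma 6(a) lasts until time $\tau$ for the lower timer and until time $10^5\tau$ for the upper one. The heights in Section 4.1 give
$$
\frac{F_uK(u,b)}{F_b}=e^{9L^2},\qquad\frac{F_uK(u,v)}{F_v}=e^{39L^2},\qquad\frac{F_bK(b,v)}{F_v}=e^{300L^2}.\tag{B.8}
$$
Because the six sites share a vertical line, the following quantity does not depend on the point $y$ of the axis:
$$
s_k:=\sum_{\text{sites }z\ne g'}\frac{m_zK(z,y)}{wK(g',y)}
=e^{79L^2}q_{u'}+e^{600L^2}q_v+e^{-900L^2}q_b+e^{-1701L^2}q_u+e^{-1800L^2}q_g.\tag{B.9}
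$$

**Lemma 7.** *(a) In every cell, $a_b,a_v\le1/4$ for $t\le10^5\tau$, and the channel points have $a_y\le\delta\alpha_y$ for $t\le\tau$.*

*(b) If $k\le k_*$, then $s_k\le e^{601L^2}$ for $t\ge L^3$. Moreover,*
$$
s_k\le\delta\ \text{ on }[10^3\tau,10^5\tau]\cup[T,\infty),\qquad s_k\ge e^{L^2}\ \text{ on }[10^8\tau,10^9\tau].
$$

*(c) If $k\le k_*$ and $t\ge T$, then $1/3\le a_b\le2$, $e^{-301L^2}\le a_v\le1/4$, $q_b\ge10^{-6}$ and $m_v\le e^{-t/4}$.*

*Proof.* (a) Atoms with $\mu_z=0$ need no argument, so we may use condition 4 of Definition 1. Lemma 6(a) and (B.8) give $f(z)\ge e^{L^2-O(L)}F_z$ for $z=b,v$. For $y\in I_k$ we have $F_y=O(w_kK(g_k',y))$, because $L_{k\pm1}^2=L_k^2\pm10^4$. So the lower timer gives $f(y)\ge e^{71L^2-O(L)}F_y$. Now use $\mu_z\le\delta^{-2}\alpha_zF_z$.

(b) and (c). The first bound on $s_k$ follows from (B.7) and (B.9). For $t\ge L^3$, (B.7) also gives $q_z\le\alpha_z+o(1)$. For these times, (B.1), Lemma 4, Lemma 5(b) and (B.8) give
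$$
a_b=\frac{(1+O(\delta))(1+10^{-5})}{1+q_b+e^{9L^2}q_u},\qquad
a_v=\frac{2(1+O(\delta))}{1+q_v+e^{39L^2}q_u+e^{300L^2}q_b}.\tag{B.10}
$$
Indeed, particles captured by the channel, the lower sites or other cells are at distance at least $59L$, while $F_b,F_v\ge e^{-801L^2}$. The screen contributes at most $e^{-449L^2}$ to $f(b)$, which is also negligible. We now go through the schedule.

*First open period.* By (a), (B.5) and (B.6), $m_b,m_v\le\delta^{-5}e^{-t/2}$ up to time $10^5\tau$. By Lemma 6(b), $q_{u'}\le2e^{-500L^2}$ from time $10^3\tau$ on. Hence $s_k\le\delta$ on $[10^3\tau,10^5\tau]$.

*The blocker is delayed.* By (B.10), its growth rate is at most $2\cdot10^{-5}$. On $[10^5\tau,10^9\tau]$, therefore,
$$
m_b\le\delta^{-5}\exp(-5\cdot10^4\tau+2\cdot10^4\tau),
$$
and $e^{300L^2}q_b=o(1)$.

*The screen regrows.* From time $10^7\tau$ on, $q_u\le2e^{-50L^2}$, so the timer terms in (B.10) are $o(1)$. Then $a_b\ge1/3$, and also $a_v\ge1/3$ until time $10^9\tau$. At time $10^7\tau+L^2$ the marked particles of both sites are in their cores, so
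$$
q_b,\,q_v\ge\exp(-2\cdot10^7\tau).
$$
Until time $10^9\tau$, each step with $q_v\le1/4$ multiplies $q_v$ by at least $e^{\eta/3}$. No step multiplies it by less than $1-\eta$. Thus $q_v\ge1/8$, and so $s_k\ge e^{L^2}$, on $[10^8\tau,10^9\tau]$.

*The blocker regrows.* After time $10^7\tau$, each step with $q_b\le10^{-5}/4$ multiplies $q_b$ by at least $\exp(10^{-5}\eta/3)$. Hence $q_b\ge10^{-6}$ for all $t\ge10^{13}\tau$. From then on (B.10) gives the stated bounds on $a_b$ and $a_v$. By (B.5) and (B.6),
$$
m_v\le2e^{-(t-10^{13}\tau)/2}.
$$
For $t\ge T$ this yields $m_v\le e^{-t/4}$ and $s_k\le\delta$. ∎

### B.5 The channel

For $y\in I_k$ let $\pi_j(y)=w_jK(g_j',y)/F_y$. Direct computation gives $F_y\ge e^{-4451L^2}$, $1/\pi_k(y)=O(1)$, and
$$
\pi_{k+1}(y)=O(e^{-1000L^2})\ \text{ if }y\le p_k+40L,\qquad
\pi_{k-1}(y)=O(e^{-1000L^2})\ \text{ if }y\ge p_k-40L.\tag{B.11}
$$
Terms with index $k_0-1$ are omitted throughout.

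**Lemma 8.** *In a state that satisfies (P3) and has $t>\tau_k$, each channel point $y\in I_k$ has*
$$
a_y=\frac{(1+O(\delta_k))\,\alpha_y}{1+\sum_{|j-k|\le1}\pi_j(y)s_j}.
$$
*If $|y-p_k|\le40L_k$, the denominator may be replaced by $1+s_k$.*

*Proof.* Since $t\le\tau_{k_*}$, we have $k+1\le k_*$. Particles captured by sites of cells with $|j-k|>1$ are at distance at least $149L$ from $y$. By (B.1), Lemma 4 and (P3), the remaining particles outside cores have mass $O(\delta^{-5}e^{-t/2}+e^{-\varepsilon t})$. Both groups contribute $O(\delta F_y)$ to $f(y)$.

Moving a core particle of cell $k-1$, $k$ or $k+1$ to its site changes its contribution by a factor $1+O(L\delta^2)$. The formula now follows from Lemma 5(b) and (B.9). The last claim follows from (B.11) and Lemma 7(b). ∎

Let $H(x_1)=\sum_y\alpha_ye^{-(x_1-y)^2/2}$, summed over channel points. For the rest of this subsection, count $[y_0-8,y_0)$ as part of $I_{k_0}$. On $I_k$, the function $H$ is within $O(\delta_k)$, in $C^1$, of the convolution of $h\mathbf 1_\Gamma$ with the standard normal density. The function $h\mathbf 1_\Gamma$ is nondecreasing, $h'(s)=\varepsilon/s^2$, and $p_k=O(k^{3/2})$. Hence, for an absolute $c_1>0$,
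$$
H\le1+2\varepsilon+o(1),\qquad H(p_k)\ge1+\varepsilon-o(1),\qquad H'\ge c_1k^{-3}\ \text{ on }I_k.\tag{B.12}
$$

**Lemma 9.** *The current state satisfies (P3).*

*Proof.* Lemma 8 applies in all earlier states. With Lemma 7(a) and (B.12), it shows that $D\le1+3\varepsilon$ within distance $8$ of $\Gamma$.

Consider a particle captured by the channel. Let $S(t)$ be the time it has spent, up to $t$, in steps with $D\le1/2$. Then
$$
\log W\le-\tfrac12S(t)+3\varepsilon t.\tag{B.13}
$$
By Lemma 7(a), $S(t)\ge\min\{t,\tau_{k_0}\}$. We claim that $S(t)\ge\tau_k$ whenever $t\ge10^9\tau_k$. This is clear if the particle was free until time $10^4\tau_k$. Suppose instead that it was captured by then.

*Step 1: it is swept forward.* On $[10^4\tau_k,10^5\tau_k]$ we have $s_j\le\delta_j$ for all $j\le k$, since $T_{k-1}<\tau_k$. By Lemma 8 and (B.11), $a_y=(1+O(\delta_j))\alpha_y$ for every $y\in I_j$ with $y\le p_k+40L_k$. While the particle has $x_1\le p_k+L_k$, say $x_1\in I_j$, its horizontal velocity is
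$$
e^{-x_2^2/2}H'(x_1)+O(\delta_j)\ge j^{-4}\ge k^{-4}.
$$
It therefore reaches $x_1\ge p_k+L_k$ within time $k^6<\tau_k$.

*Step 2: it does not come back.* For $x_1\in[p_k,p_k+L_k]$ and times after $\tau_k$, Lemma 8 gives horizontal velocity
$$
e^{-x_2^2/2}\,\frac{H'(x_1)+O(\delta_k)}{1+s_k}+O(\delta_k^5)\ge-O(\delta_k^5).
$$
Steps have length at most $0.02$, and $\delta_k^5T_k=o(1)$. So the particle keeps $x_1\ge p_k$ until time $10^9\tau_k$.

*Step 3: it loses weight.* On $[10^8\tau_k,10^9\tau_k]$, every channel point of a cell $j\ge k$ has $a_y=o(1)\alpha_y$. For $j=k$ this follows from Lemmas 7(b) and 8, and for $j>k$ from Lemma 7(a). Thus $D\le1/2$ at the particle throughout this period. This proves the claim.

Finally, $\tau_{k+1}\le2e^{100}\tau_k$ gives $S(t)\ge t/(2\cdot10^9e^{100})\ge10\varepsilon t$ for all $t$. Then (B.13) gives (P3). ∎

### B.6 Closing the induction

For channel points, (P1) and (P2) follow from Lemmas 7–9. For sites with $t\ge T_k$, they follow from Lemmas 5(b), 6(b) and 7(c).

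For sites with $t<T_k$, Lemma 5(a) and admissibility give $a_z\le2\cdot10^7$ at anchors, at timers, and at all sites of cells $k\le k_*$. Lemma 7(a) covers the blockers and screens of cells $k>k_*$. Hence (P1)–(P3), and Lemmas 4–8, hold for all $t\le\tau_{k_*}$.

### B.7 The likelihood gap

Let $x_*=(p_{k_0},0)$, and let $Y$ be the finite set of channel points within distance $40L_{k_0}$ of $x_*$. Put $Q_z=\mathbf 1_{\{z\in Y\}}K(x_*,z)/f(z)$. For $t\ge T_{k_0}$, Lemmas 7(b) and 8 and (B.12) give
$$
\sum_z\mu_zQ_z\ge1+\frac\varepsilon2,\qquad0\le Q_z\le U:=2e^{4451L_{k_0}^2}.\tag{B.14}
$$
Replace a fraction $\gamma\le1/2$ of the current measure by a point mass at $x_*$. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, the loss decreases by at least
$$
\sum_z\mu_z\log(1-\gamma+\gamma Q_z)\ge\frac{\gamma\varepsilon}2-\gamma^2U^2 .
$$
Taking $\gamma=\varepsilon/(4U^2)$ shows that the gap is at least $c:=\varepsilon^2/(16U^2)$. By (P1) and Lemma 2 the loss is nonincreasing, so the same bound holds before time $T_{k_0}$. This proves Proposition 1. ∎

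## Appendix C. Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Apply Lemma 3 and Proposition 1. The event in Lemma 3 does not depend on $\sigma$ or $\eta$. For large $N$, $\tau_{k_*}=10^4k_*e^{100k_*}\ge N^{10^{-6}}$. ∎

**Proof of Theorem 1.** Take $k_*=\infty$. Property (P1) shows that the iterates are well defined, and Proposition 1 bounds their gaps. It remains to treat the limit.

The loss is nonnegative and $D$ is uniformly bounded, so Lemma 2 gives
$$
\int(D_{\rho_n}-1)^2\mathrm d\rho_n\to0,\qquad\int\|\nabla D_{\widetilde\rho_n}\|^2\mathrm d\widetilde\rho_n\to0 .
$$
In particular, $\rho_n-\widetilde\rho_n\to0$ in total variation.

Let $\rho$ be a vague subsequential limit. Along the subsequence, every fitted value converges to $f_\rho(z)$, which is positive by (P1). By dominated convergence, $D_{\rho_n}$ and $D_{\widetilde\rho_n}$ converge to $D_\rho$ locally in $C^2$. Therefore $D_\rho=1$ and $\nabla D_\rho=0$ on the support of $\rho$. Since $\int D_\rho\,\mathrm d\rho=1$, the limit is a probability measure.

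Let $\mathcal B$ be the family of balls of radius $\delta_k^2$ around $g_k$, $g_k'$ and $b_k$, for all $k$. By (B.1), (P3) and Lemmas 4–7, $\rho$ is carried by these balls and gives each of them positive mass. By (P2) and (B.2), $D_\rho$ is strictly concave on each ball. So $\rho$ has exactly one atom in each ball, at the maximizer of $D_\rho$ there, and $D_\rho\le1$ on all of them.

If $\rho'$ is another subsequential limit, it follows that
$$
\int\Big(\frac{f_{\rho'}}{f_\rho}+\frac{f_\rho}{f_{\rho'}}\Big)\mathrm d\nu=\int D_\rho\,\mathrm d\rho'+\int D_{\rho'}\,\mathrm d\rho\le2 .
$$
Thus $f_\rho=f_{\rho'}$ at every atom of $\nu$. Hence $D_\rho=D_{\rho'}$, and the two limits have the same atoms $x_j$.

Let $z_i$ be the centers of the balls in $\mathcal B$. The matrix $(K(x_j,z_i))_{i,j}$ differs from the identity by an operator of norm $o(1)$ on $\ell^\infty$. It is therefore injective, and the weights of $\rho$ and $\rho'$ agree.

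The whole sequence thus converges vaguely to a probability measure $\rho_\infty$, and hence weakly. The bounds (B.14) pass to the limit, so $\mathsf{gap}_\nu(\rho_\infty)\ge c$. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** By Fatou's lemma, $\ell_\mu$ is lower semicontinuous on the vaguely compact set of subprobability measures. So it has a minimizer $\widehat\rho$ there, and rescaling shows that its mass is one. Differentiating toward a point mass at $x$ gives $D_{\widehat\rho}(x)\le1$. Since $\int D_{\widehat\rho}\,\mathrm d\widehat\rho=1$, equality holds $\widehat\rho$-almost everywhere.

At such a point the gradient vanishes. This says that $x$ is the mean of the probability measure $K(x,z)\mu(\mathrm dz)/f_{\widehat\rho}(z)$. Jensen's inequality and integration over $\widehat\rho$ give the moment bound. ∎

**Proof of Theorem 3.** Translate so that $\mu$ has mean zero, and write $D_j=D_{\rho_j}$. When $D_{\widehat\rho}(x)=1$, Jensen's inequality gives
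$$
\log D_j(x)\ge\int\frac{K(x,z)}{f_{\widehat\rho}(z)}\log\frac{f_{\widehat\rho}(z)}{f_{\rho_j}(z)}\,\mu(\mathrm dz).
$$
Hence $\int\log D_j\,\mathrm d\widehat\rho\ge\mathsf{gap}_\mu(\rho_j)$.

Let $\lambda=\widehat\rho*\mathcal N(0,r^2I_2)$ with $r^2=\sigma^2/t$. The function $\log D_j(x)+\|x\|^2/2$ is a log-Laplace transform, so it is convex. It follows that $\int\log D_j\,\mathrm d\lambda\ge\mathsf{gap}_\mu(\rho_j)-r^2$. By concavity of the logarithm and Lemma 2,
$$
\mathsf{KL}(\lambda\,\|\,\rho_0)\ge\int\log\frac{\mathrm d\rho_n}{\mathrm d\rho_0}\,\mathrm d\lambda\ge\eta\sum_{j<n}\int\log D_j\,\mathrm d\lambda\ge t\,\mathsf{gap}_\mu(\rho_n)-\sigma^2 .
$$
The differential entropy of $\lambda$ is at least $\log(2\pi er^2)$. By Jensen's inequality, the density of $\rho_0$ satisfies
$$
-\log\rho_0(x)\le\log(2\pi\sigma^2)+\frac{\|x\|^2+V}{2\sigma^2}.
$$
Lemma 1 gives $\int\|x\|^2\mathrm d\lambda\le V+2r^2$. Therefore $\mathsf{KL}(\lambda\,\|\,\rho_0)\le\log t+V/\sigma^2$, and the theorem follows. ∎
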